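# The Capacity of Storage Regeneration under Deadlines and Cascading Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a fault, a storage system pays to activate new servers and to move data to them, while further servers keep failing. Earlier work optimizes this process for a fixed repair code. We optimize over codes and control policies together.

We consider many servers of large capacity, a finite horizon, and failures that strike servers at random. Repair is functional, and its schedule may depend on past failures but not on the stored data. For arbitrary bounded, time-varying rates of activation and of total traffic, and for any finite cascade of correlated faults, we give an explicit formula for the largest state that can be recovered. Above this size every protocol fails with probability exponentially close to one. Below it, one linear protocol succeeds. This protocol learns of each fault only when it occurs, yet it comes within any prescribed margin of capacity at all times, for all levels of fault tolerance, and for all cascades with a bounded number of faults.

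We deduce the exact dimensioning rule against repeated faults of bounded size and frequency, in the absence of background failures. For a known cascade and a strictly feasible deadline, the minimum regeneration cost over all codes equals the value of a linear program. If background failures are present and the initial survivors could hold the state until the deadline, every optimal control has at most four thresholds.

## I. Introduction

A stateful container is only as available as the storage holding its state. That state is typically encoded across many servers, and one outage can remove a large share of them. Protection must then be restored by a deadline, with limited resources, and possibly during further outages.

De Pellegrini, El Azouzi, Silva and Hassani [1] cast this task as an optimal control problem. They fix a regenerating code, let each new server download $d$ chunks from fully repaired ones, and optimize the activation of servers in a fluid model. They leave repeated faults, and faults arriving during regeneration, as open directions.

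Their aim is the limit performance of regeneration, and a fixed code reveals only part of it. A half-filled server could already act as a helper. A surviving server could rewrite its content. The volume of a download could depend on the whole failure history. We therefore ask: *given the servers and the traffic available over time, how much state can any scheme carry through a given sequence of faults?*

The answer has a simple form. Let $x$ be the storage currently alive. Let $\rho(y)$ be the amount of information obtainable from a random fraction $y$ of the live servers. In a large system the best possible $\rho$ evolves as follows:

$$
\begin{aligned}
&\text{a fault sparing a fraction } q: &&\rho(y)\ \to\ \rho(qy),\\
&\text{a transfer of volume } \Gamma: &&\rho(y)\ \to\ \min\{xy,\ \rho(y)+\Gamma y(1-y),\ \rho(1)\}.
\end{aligned}
\tag{1}
$$

The factor $y(1-y)$ is the chance that a transferred bit enters the random set from outside, so (1) is a natural upper bound. The difficulty is to attain it. Servers activated at different times hold different amounts of information, and the bound must be met for every $y$ at once, because future faults are unknown. We show that an explicit allocation of uploads and downloads does so. This yields our main result, Theorem 1.

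Sec. II discusses earlier work and Sec. III gives the model. Sec. IV states the control problem and the capacity theorem. Sec. V constructs the protocol and the optimal control. Sec. VI evaluates the formulas and Sec. VII concludes. All proofs are in the Appendix.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $n$, $\alpha$ | scale of the system, capacity of a server |
| $B$, $b$ | state size, limit of $B/(n\alpha)$ |
| $\mu$ | background failure rate |
| $\tau_j$, $q_j$ | time and survival probability of fault $j$ |
| $S(s,t)$ | probability of surviving from $s$ to $t$ |
| $a(t)$, $g(t)$ | normalized activation and traffic rates |
| $\zeta$, $\lambda$ | limits on those rates |
| $c_1$, $c_2$ | cost of one activation, cost of moving $\alpha$ bits |
| $h(y)$ | $y(1-y)$ |

## II. Related Works

Dimakis et al. [2] found the tradeoff between storage and bandwidth when failed servers are replaced one at a time. Cooperative regenerating codes [3], [4] extend it to simultaneous failures. These results concern worst-case failures and a prescribed pattern of transfers. The timing of repair for given codes is optimized in [1] and [5]. Elishco and Barg [6] allow random failures and time-varying downloads, still with one replacement at a time.

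The closest work is Luby's lower bound for arbitrary repair algorithms [7], which also covers the lazy schemes of [8]. It treats a constant number of servers under independent Poisson failures, and it is asymptotically tight as the storage overhead tends to zero. Its model differs from ours: it charges only the reads of a central repairer, whose actions may depend on the data. Our converse adapts Luby's idea of describing the final state by the earlier contents of the survivors and the data sent by the servers that fail. We count only the data that reaches a survivor.

Random linear coding attains the min-cut of any given transfer schedule, even with finite memories [9], [10]. We use this principle, and our task is to find an optimal schedule. Describing a code by the information in a random subset of its coordinates is familiar from EXIT analysis [11].

To our knowledge, matching bounds over all codes were not known for deadlines, time-varying resources, or cascades of correlated faults.

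## III. System Model

The state is a uniformly distributed string of $B$ bits. A server has $\alpha$ bits of memory, buffers included. At time $0$ there are $\lfloor nx_0\rfloor$ servers, where $x_0>0$, and they hold an arbitrary encoding of the state. They may be viewed as the survivors of an initial fault. Time runs over $[0,T]$.

Each live server fails independently at rate $\mu\ge0$. In addition there is a *cascade*, that is, a finite list of faults $(\tau_j,q_j)$ with $0<\tau_1<\tau_2<\dots\le T$ and $0<q_j<1$. Each server alive just before $\tau_j$ survives that fault independently with probability $q_j$. Failures are permanent, and they precede any action taken at the same instant. A server alive at time $s$ is thus alive at time $t\ge s$ with probability

$$S(s,t)=e^{-\mu(t-s)}\prod_{s<\tau_j\le t}q_j .$$

A *protocol* performs a finite sequence of actions of three kinds:

1. It activates an empty server.
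2. It replaces the content of a server by a function of that content, at no cost.
3. It transfers one bit between two live servers. The bit is a function of the sender's content. The receiver's new content is a function of its old content and the bit.

A controller chooses the times, the servers and the functions, and may take several actions at one instant. It may use a random seed and the failures so far, but not the value of the state. No linearity is assumed, and lost contents need not be reproduced exactly.

A *$y$-sample* retains each live server independently with probability $y$. Let $P_n(t,y)$ be the probability of decoding the state from a $y$-sample at time $t$. The decoder knows the seed, the failure history and the identities of the sampled servers. Thus $P_n(t,1)$ measures survival up to $t$, and $P_n(t,y)$ measures tolerance to one more fault that spares a fraction $y$.

### A. Fluid scaling

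We consider sequences of protocols with $n\to\infty$ and $B/(n\alpha)\to b>0$, where $\alpha$ may depend on $n$.

A *budget* is a pair $(a,g)$ of bounded, measurable, nonnegative functions on $[0,T]$. A sequence *respects the budget* if, in every interval $I$, it always makes at most

$$n\Big(\int_I a+o(1)\Big)\ \text{activations}\qquad\text{and}\qquad n\alpha\Big(\int_I g+o(1)\Big)\ \text{bit transfers},$$

with $o(1)$ uniform in $I$. It *respects the budget in mean* if these bounds hold for the expected numbers. Only total traffic is limited; individual links are not.

The fluid number of live servers is

$$x(t)=x_0S(0,t)+\int_0^t a(v)S(v,t)\,dv .$$

## IV. Optimal Control Problem

In [1], regeneration ends when $n$ servers again hold chunks of the chosen code. To compare different codes, we require instead that the system be able to withstand another fault by the deadline.

**Problem 1 (Optimal regeneration over all codes).** Fix a cascade, a tolerance $\kappa\in(0,1)$, limits $\zeta,\lambda>0$ and costs $c_1,c_2>0$. Consider the sequences of protocols that respect the constant budget $(\zeta,\lambda)$ in mean and satisfy $P_n(T,\kappa)\to1$. Find the infimum $J^*$, over these sequences, of

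$$\limsup_{n\to\infty}\ \frac1n\,\mathbb E\Big[c_1\cdot\text{activations}+\frac{c_2}{\alpha}\cdot\text{bits transferred}\Big].$$

### A. Feasibility and System Dimensioning

For a budget and a cascade, define

$$K(s,t,y)=y\,x(s)S(s,t)+\int_s^t g(v)\,h\big(yS(v,t)\big)\,dv, \tag{2}$$

$$C(t,y)=\min\Big\{\inf_{0\le s\le t}K(s,t,y),\ \inf_{0\le s\le t'\le t}K(s,t',1)\Big\}. \tag{3}$$

The first term of (2) is the storage that the sample already had at time $s$. The second is the traffic that later entered it from outside. The second infimum in (3) accounts for information lost before time $t$.

**Theorem 1 (Capacity).** Fix $T$, $\mu$, $x_0$, $b$ and a budget.

*i. Converse.* Fix a cascade, $t\in[0,T]$ and $y\in[0,1]$. If a sequence of protocols respects the budget and $b>C(t,y)$, then $P_n(t,y)\le e^{-cn}$ for some $c>0$ and all large $n$. If it respects the budget in mean, then $\limsup_n P_n(t,y)\le C(t,y)/b$. Both bounds hold even if the list $(\tau_j,q_j)$ is known in advance.

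*ii. Achievability.* Fix $\varepsilon>0$ and an integer $M$. There is a single sequence of linear protocols, with $\alpha=n^3$ bits, that respects the budget and is told $(\tau_j,q_j)$ only at time $\tau_j$. For every cascade of at most $M$ faults and every $(t,y)$ with $C(t,y)\ge b+\varepsilon$, it satisfies $P_n(t,y)\ge1-e^{-cn}$ for some $c>0$ and all large $n$.

Once the budget is fixed, advance knowledge of the times and sizes of faults therefore brings no gain in capacity. Nor is there any conflict between preparing for a small fault soon and for a large fault later.

For a constant budget $(\zeta,\lambda)$, put $F(z)=\min\{\zeta z,\lambda h(z)\}$. Since $S(v,t)$ is nondecreasing in $v$, the inequality $\zeta S\le\lambda h(S)$ holds on an initial interval of values of $v$. Taking $s$ at the end of that interval gives

$$\inf_s K(s,t,1)=x_0S(0,t)+\int_0^tF\big(S(v,t)\big)\,dv. \tag{4}$$

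As a check, take $\mu>0$, $\lambda\ge\zeta$ and no faults. Then (4) tends to $\frac{\zeta}{\mu}\big(1-\frac{\zeta}{2\lambda}\big)$ as $t\to\infty$. This is the large-system tradeoff of [2] with $k=d=n-1$, also discussed in [7].

Because one protocol serves all cascades, we can dimension a system against a whole class of them.

**Corollary 1 (Repeated faults).** Let $\mu=0$, $0<q<1$, $T_0>0$ and $x_0\ge\zeta T_0/(1-q)$. Take the constant budget $(\zeta,\lambda)$. Consider all cascades whose faults are at least $T_0$ apart and have $q_j\ge q$. Put

$$b^*=T_0\sum_{i\ge1}q^i\min\{\zeta,\ \lambda(1-q^i)\}.$$

If $b<b^*$, then for each horizon $T$ one sequence of protocols respects the budget and has $P_n(T,1)\to1$ for all these cascades. If $b>b^*$ and $T$ is large enough, then the cascade $\tau_j=jT_0$, $q_j=q$ forces $P_n(T,1)\to0$ for every sequence respecting the budget.

### B. Reduction to a linear program

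Each $K(s,t,y)$ is affine in $(a,g)$, so $C(T,\kappa)\ge b$ is a family of linear constraints. Call Problem 1 *strictly feasible* if $C(T,\kappa)>b$ under the budget $(\zeta,\lambda)$. If $C(T,\kappa)<b$ under that budget, the problem is infeasible by Theorem 1.

**Theorem 2.** If Problem 1 is strictly feasible, then

$$J^*=\min\Big\{\int_0^T(c_1a+c_2g)\,dt\ :\ 0\le a\le\zeta,\ \ 0\le g\le\lambda,\ \ C(T,\kappa)\ge b\Big\}. \tag{5}$$

## V. Solution

### A. Allocation of traffic

We group servers into cohorts by activation time, and give each cohort its own share of $\rho$.

An *$x$-profile* is a concave nondecreasing function $\varphi:[0,1]\to[0,\infty)$ with $\varphi(z)\le xz$. Such a function is $x$-Lipschitz. A cohort of fluid size $x_i$ will carry an $x_i$-profile $\varphi_i$. We maintain the following guarantee: a set containing a fraction $y_i$ of each cohort $i$ can receive at least $\sum_i\varphi_i(y_i)$ units of information.

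The next lemma is the central step. It splits the update (1) among the cohorts without loss.

**Lemma 1.** Let $\varphi_i$ be finitely many $x_i$-profiles. Put $\rho=\sum_i\varphi_i$ and $x=\sum_ix_i$, and let $\Gamma\ge0$. There are $D_i,U_i\ge0$ with $\sum_iD_i=\sum_iU_i=\Gamma'\le\Gamma$ such that the following holds. Define

$$\psi_i(z)=\varphi_i(z)+D_i\Big(z-\frac{z^2}2\Big)-U_i\frac{z^2}2,\qquad \varphi_i^+(z)=\min\{x_iz,\ \psi_i(z),\ \psi_i(1)\}.$$

Then each $\varphi_i^+$ is an $x_i$-profile, and for every $z\in[0,1]$,

$$\sum_i\varphi_i^+(z)=\min\{xz,\ \rho(z)+\Gamma h(z),\ \rho(1)\}. \tag{6}$$

Cohort $i$ will download $D_i$ and upload $U_i$. These amounts are given explicitly in (11).

### B. The regeneration protocol

We work over the field with $2^n$ elements. In this subsection and its proofs, sizes are measured in field symbols, so $\alpha=n^2$ and $B=\lceil bn\alpha\rceil$.

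Initially each server stores $\alpha$ random linear combinations of the state symbols. In a *step*, one server sends a random linear combination of its content to another. Every live server then replaces its content by $\alpha$ random linear combinations of that content and of the symbol it received, if any. All coefficients are independent and uniform. The update is linear over $\mathbb F_2$, so it can be carried out in place by $n$ one-bit transfers at the same instant.

Divide $[0,T]$ into slots $I_k=(t_{k-1},t_k]$ of length $\delta$. Put $G_k=\int_{I_k}g$, $\sigma=e^{-\mu\delta}$ and $L=\lceil\sqrt n\,\rceil$.

Cohort $0$ consists of the initial servers, and cohort $k$ of those activated in $I_k$. Let $x_i(t)$ be the contribution of cohort $i$ to $x(t)$. Cohorts of zero fluid size are empty and are omitted.

> **Algorithm 1: Regeneration with a given budget**
>
> Activate a server whenever $n\int_0^ta$ reaches a new positive integer. Start with $\varphi_0(z)=x_0z$. In slot $k$:
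>
> 1. For $i<k$, let $N_i$ be the number of live servers of cohort $i$ at time $t_{k-1}$.
> 2. Apply Lemma 1 to the profiles $z\mapsto\varphi_i(\sigma z)$, with sizes $\sigma x_i(t_{k-1})$ and $\Gamma=\sigma^2G_k$.
> 3. If $\Gamma'>0$, run $L$ rounds. In each round, every server of cohort $i<k$ sends
> $$m_{ij}=\Big\lfloor\frac{n\alpha\,U_iD_j}{\sigma^2\,\Gamma' L\,N_iN_j}\Big\rfloor$$
> symbols to every other server of cohort $j<k$. Pace the symbols at rate $n\alpha g(t)$, and skip those with a failed endpoint.
> 4. If no fault of the cascade fell in $I_k$, replace each $\varphi_i$ by $\varphi_i^+$. Otherwise replace it by $z\mapsto\varphi_i\big(S(t_{k-1},t_k)z\big)$. Set $\varphi_k=0$.

Slot $k$ uses at most $n\alpha\Gamma'/\sigma^2\le n\alpha G_k$ symbols, so the budget is respected.

The *flow graph* has one vertex for each live server at each step. We add idle steps at the times $t_k$ and at the decoding time, after all actions at those times. Consecutive vertices of a server are joined by an edge of capacity $\alpha$. Each transferred symbol gives an edge of capacity $1$ from sender to receiver within its step. The source feeds each initial server through an edge of capacity $\alpha$. This graph does not depend on the coding coefficients.

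Write $\varphi_i^k$ for the profiles at time $t_k$, and put $\rho_k=\sum_i\varphi_i^k$.

**Lemma 2.** Fix $\delta$, a cascade and $\varepsilon'>0$. For some $c>0$ and all large $n$, the following holds with probability at least $1-e^{-cn}$. For every $k$, and every set $Y$ containing a fraction $y_i$ of the live servers of each cohort $i$ at time $t_k$, the maximum flow to $Y$ at that time is at least

$$n\alpha\Big(\sum_i\varphi_i^k(y_i)-\varepsilon'\Big).$$

**Lemma 3.** If $g\le\bar g$ and the cascade has at most $M$ faults, then for all $k$ and $y$,

$$\rho_k(y)\ge C(t_k,y)-\bar g\delta(1+2\mu T+M).$$

### C. Optimal control

We now solve (5) when the initial servers could hold the state until $T$, but could not withstand a further fault:

$$\kappa x_0S(0,T)<b\le x_0S(0,T). \tag{7}$$

Put $y(t)=\kappa S(t,T)$ and $\Delta=b-x_0y(0)>0$. Define

$$p(y)=\frac{c_1}{y}+\frac{c_2}{h(y)}=\frac{c_1+c_2}{y}+\frac{c_2}{1-y},\qquad y^\circ=\frac{\sqrt{c_1+c_2}}{\sqrt{c_1+c_2}+\sqrt{c_2}}.$$

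The function $p$ is strictly convex on $(0,1)$. Its minimum is $p(y^\circ)=(\sqrt{c_1+c_2}+\sqrt{c_2})^2$.

**Theorem 3.** Assume $\mu>0$, strict feasibility and (7). For every minimizer of (5) there are thresholds $0\le s_1\le s_2\le s_3\le s_4\le T$ such that, almost everywhere,

$$(a,g)=\begin{cases}(\zeta,\,0)&s_1<t<s_2,\\ (\zeta,\,\lambda)&s_2<t<s_3,\\ \big(\hat a(t),\ \hat a(t)/(1-y(t))\big)&s_3<t<s_4,\\ (0,\,0)&\text{otherwise,}\end{cases}$$

where $\hat a(t)=\min\{\zeta,\lambda(1-y(t))\}$. If $\kappa\le y^\circ$, then $s_4=T$. Moreover,

$$J^*\ge\Delta\inf_{0\le t<T}p(y(t)),$$

with equality in the limit $\zeta,\lambda\to\infty$.

The optimal control first builds a stock of empty storage. It then uses up this stock at full throughput. Finally it activates storage exactly as fast as the traffic can use it. Some of these phases may be absent.

## VI. Numerical Results

The following values come from the formulas above, and refer to the large-system limit.

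*Repeated faults.* Suppose that 20% of the servers are lost every $T_0$ time units. In steady state the population just before a fault is $\zeta T_0/(1-q)$, with $q=0.8$. Table II gives $b^*$ as a fraction of that population. The ratio $\lambda/\zeta$ is the traffic per replaced server, in units of $\alpha$. The last row shows how much a model with isolated failures would overestimate capacity.

**Table II. Usable fraction of storage**

| $\lambda/\zeta$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| correlated faults | 0.444 | 0.666 | 0.736 | 0.768 | 0.800 |
| isolated failures | 0.500 | 0.750 | 0.833 | 0.875 | 0.900 |

*When to regenerate.* Take $c_1=c_2=1$, $\kappa=0.95$, $\mu T=0.5$, no further faults, large rate limits, and any $b$ satisfying (7). Then $y^\circ\approx0.586$. The optimal cost is about $5.83\,\Delta$, and it is attained by regenerating about $0.48/\mu$ before the deadline. Regenerating at the deadline costs about $22.1\,\Delta$.

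Postponing repair can thus be expensive, even though fewer new servers are then lost. A transferred bit is useful only if its sender is eventually lost and its receiver is not. When $\kappa$ is close to one, a late transfer rarely meets this condition.

## VII. Conclusions

We determined the large-system capacity of regeneration under random failures, for arbitrary bounded budgets and finite cascades. It follows the recursion (1), and a single causal protocol attains it up to any fixed margin. In the strictly feasible case, the joint choice of a code and a control policy reduces to a linear program.

Several questions remain open. Our model limits total throughput, and we do not know the capacity when each server also has a speed limit. We assumed that all servers are equally likely to fail, and our guarantees concern random rather than worst-case sets of survivors. Finally, the protocol uses dense random coding and large servers. Explicit codes with the same performance would be needed in practice.

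## Appendix

### Proof of Theorem 1, part i

Fix $s\le t$ and $y$. Give each server a hidden mark, independently with probability $y$. Call a server *good* if it is marked and alive at time $t$. The good servers form a $y$-sample. By the Markov property, given the history at an action taken at time $v\le t$, the live servers are good independently with probability $y_v=yS(v,t)$.

Fix the seed and the failures. For a set $Y$ of live servers, let $r(Y)$ be the base-2 logarithm of the number of values that their joint content takes as the state varies. Then

$$r(Y)\le r(Y\cup\{w\})\le r(Y)+\alpha .$$

Let $\Lambda_v$ be the value of $r$ at time $v$ on the good servers activated so far. The decoder can be correct on at most $2^{\Lambda_t}$ states, so

$$P_n(t,y)\le\mathbb E\min\{1,2^{\Lambda_t-B}\}. \tag{8}$$

Failures, activations and local computations do not increase $\Lambda$. A transfer from $u$ to $w$ increases it by at most $1$. It can do so only on the event $E$ that $w$ is good and $u$ is not, which has conditional probability $h(y_v)$. Also, $\Lambda_s\le\alpha N$, where $N$ is the number of good servers activated by time $s$, initial servers included.

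The superlevel sets of $v\mapsto y_v$ and $v\mapsto h(y_v)$ are intervals. Integrating the budget bounds over the level gives

$$\sum_{\substack{\text{servers activated}\\ \text{at } v\le s}}y_v\le n\big(y\,x(s)S(s,t)+o(1)\big),\qquad \sum_{\substack{\text{transfers}\\ \text{at } v\in(s,t]}}h(y_v)\le n\alpha\Big(\int_s^tg\,h(y_v)\,dv+o(1)\Big). \tag{9}$$

*Budget respected in mean.* Here (9) holds in expectation, so $\mathbb E\Lambda_t\le n\alpha(K(s,t,y)+o(1))$. For $\Lambda\ge0$ we have $\min\{1,2^{\Lambda-B}\}\le(\Lambda+1)/B$, by convexity on $[0,B]$. Hence (8) gives $\limsup P_n(t,y)\le K(s,t,y)/b$.

*Budget always respected.* Let $0<\eta\le\frac12$ and $\theta=\eta/\alpha$. Condition on the history at a transfer from $u$ to $w$. Let $Y$ be the set of good live servers, and evaluate $r$ just before the transfer.

On $E$ we have $r(Y)\le r(Y\setminus\{u,w\})+\alpha$. The variable $r(Y\setminus\{u,w\})$ is independent of $E$ and is at most $r(Y)$. Therefore, conditionally,

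$$\mathbb E\big[e^{\theta r(Y)}\mathbf 1_E\big]\le e^\eta\, h(y_v)\,\mathbb E\,e^{\theta r(Y)}.$$

So the transfer multiplies the conditional mean of $e^{\theta\Lambda}$ by at most

$$1+(e^\theta-1)e^\eta h(y_v)\le\exp\big(\theta e^{2\eta}h(y_v)\big).$$

The number of transfers is bounded. Iterating over those in $(s,t]$ gives

$$\mathbb E\exp\Big(\theta\Lambda_t-\theta e^{2\eta}\sum h(y_v)\Big)\le\mathbb E\,e^{\theta\Lambda_s}\le\mathbb E\,e^{\eta N}.$$

To bound the last term, order the servers by activation. Generate the failure time of each from its activation time and its own independent uniform variable. The activation time $v$ of a server is determined by the seed and the variables of earlier servers. Given these and the earlier marks, the server is good with probability $y_v$. Since $1+(e^\eta-1)y_v\le\exp(\eta e^{2\eta}y_v)$, iteration gives

$$\mathbb E\exp\Big(\eta N-\eta e^{2\eta}\sum y_v\Big)\le1.$$

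By (9), the last two displays imply $\mathbb E\,e^{\theta\Lambda_t}\le\exp\big(\eta e^{2\eta}n(K(s,t,y)+o(1))\big)$. As $\theta\le\ln2$, we have $\min\{1,2^{\Lambda-B}\}\le e^{\theta(\Lambda-B)}$. Thus

$$P_n(t,y)\le\exp\Big(-\eta n\big(b-e^{2\eta}K(s,t,y)-o(1)\big)\Big).$$

If $b>K(s,t,y)$, this is exponentially small for small $\eta$.

Finally, let $t'\le t$. Given the seed and the failures, all contents at time $t$ are functions of the contents of the servers alive at $t'$. So (8) remains true with $\Lambda_t$ replaced by the corresponding variable for $(t',1)$. Both bounds therefore also hold with $K(s,t',1)$, for any $s\le t'$. Part i now follows from (3). ∎

### Proof of Lemma 1

If $\rho(1)=0$ or $\rho(1)=x$, the right side of (6) equals $\rho$, and we take $D_i=U_i=0$. Otherwise let $z_0=\rho(1)/x\in(0,1)$, and put

$$\Gamma'=\min\Big\{\Gamma,\ \frac{\rho(1)-\rho(z_0)}{h(z_0)}\Big\},\qquad\psi=\rho+\Gamma'h .$$

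If $\Gamma'<\Gamma$, then $\psi(z_0)=\psi(1)=\rho(1)$, and concavity gives $\psi(z)\ge\min\{xz,\rho(1)\}$. So replacing $\Gamma$ by $\Gamma'$ does not change the right side of (6).

In all cases $\psi(z_0)\le xz_0=\rho(1)$. Define

$$\ell=\max\{z\in[0,z_0]:\psi(z)\ge xz\},\qquad m=\min\{z\in[z_0,1]:\psi(z)\ge\rho(1)\}.$$

Write $f[u,v]$ for the slope of the chord of $f$ over $[u,v]$. The symbols $f[0,0]$ and $f[1,1]$ denote one-sided derivatives. By continuity:

- $\psi[0,\ell]\le x$, with equality if $\ell>0$;
- $\psi[m,1]\ge0$, with equality if $m<1$.

Put $R_i=x_i-\varphi_i[0,\ell]\ge0$ and $E_i=\varphi_i[m,1]\ge0$. Since $h[0,\ell]=1-\ell$ and $h[m,1]=-m$, the two statements become

$$\sum_iR_i\ge\Gamma'(1-\ell),\qquad\sum_iE_i\ge\Gamma'm,$$

with the same cases of equality. By proportional scaling, choose $0\le R_i'\le R_i$ and $0\le E_i'\le E_i$ with

$$\sum_iR_i'=\Gamma'(1-\ell),\qquad\sum_iE_i'=\Gamma'm. \tag{10}$$

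Then $R_i'=R_i$ if $\ell>0$, and $E_i'=E_i$ if $m<1$. Set

$$D_i=\frac{(1+m)R_i'+\ell E_i'}{1+m-\ell},\qquad U_i=\frac{(1-m)R_i'+(2-\ell)E_i'}{1+m-\ell}. \tag{11}$$

These numbers are nonnegative, and (10) gives $\sum D_i=\sum U_i=\Gamma'$. Hence $\sum\psi_i=\psi$. They also solve

$$\Big(1-\frac\ell2\Big)D_i-\frac\ell2U_i=R_i',\qquad\frac{1+m}2U_i-\frac{1-m}2D_i=E_i'.$$

It follows that, for every $i$:

- $\psi_i[0,\ell]=x_i-R_i+R_i'\le x_i$, with equality if $\ell>0$;
- $\psi_i[m,1]=E_i-E_i'\ge0$, with equality if $m<1$.

Each $\psi_i$ is concave and vanishes at $0$. Therefore $\psi_i(z)\ge x_iz$ on $[0,\ell]$ and $\psi_i(z)\le x_iz$ on $[\ell,1]$. Likewise $\psi_i(z)\le\psi_i(1)$ on $[0,m]$ and $\psi_i(z)\ge\psi_i(1)$ on $[m,1]$. Thus

$$\varphi_i^+(z)=\begin{cases}x_iz&0\le z\le\ell,\\ \psi_i(z)&\ell\le z\le m,\\ \psi_i(1)&m\le z\le1.\end{cases}$$

The same term attains the minimum for all $i$. The sum of the minima is therefore the minimum of the sums, which is (6).

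Finally, $\varphi_i^+$ is concave, vanishes at $0$, is at most $x_iz$, and is largest at $z=1$. It is therefore an $x_i$-profile. ∎

### Proof of Lemma 2

Let $\eta>0$ be small. Activation times are deterministic, so servers survive independently. By Hoeffding's inequality, with probability at least $1-e^{-cn}$, the live size of every cohort $i$ at every time $t_k$ is within $\eta n$ of $nx_i(t_k)$. We work on this event.

Let $\xi$ denote any quantity of size $O(\eta)+o(1)$. The implied constants may depend on $\delta$, the budget and the model parameters, but not on $n$, $\eta$ or the cut considered.

We prove by induction on $k$ that every cut separating the source from $Y$ at time $t_k$ has capacity at least $n\alpha\big(\sum_i\varphi_i^k(y_i)-\xi\big)$. The number of slots is fixed, so the lemma then follows from the max-flow min-cut theorem by taking $\eta$ small. For $k=0$ the capacity is at least $\alpha|Y|$, which suffices.

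*Setting for the inductive step.* First suppose that no fault of the cascade falls in $I_k$. For $i<k$, let $V_i$ be the set of servers of cohort $i$ alive at $t_k$, and let $V=\bigcup_{i<k}V_i$. Write $\bar x_i=\sigma x_i(t_{k-1})$ and $\bar\varphi_i(z)=\varphi_i^{k-1}(\sigma z)$. Then

$$|V_i|/n=\bar x_i+\xi,\qquad |V_i|/N_i=\sigma+\xi.$$

Since $\varphi_k^k=0$, we may assume $Y\subseteq V$. Within the slot we count only edges between vertices of servers in $V$.

Fix a cut. At each step it determines a set $Z\subseteq V$ of servers on the sink side, and at time $t_k$ this set contains $Y$. Let $z_i^0$ be the fraction of $V_i$ in $Z$ at time $t_{k-1}$. By induction, the edges up to that time contribute at least

$$n\alpha\Big(\sum_i\bar\varphi_i(z_i^0)-\xi\Big). \tag{12}$$

Each entry of a server into $Z$ during the slot cuts a storage edge of capacity $\alpha$. If there are more than $|V|$ entries, the claim follows from $\varphi_i^+\le\bar x_i$. Assume there are at most $|V|$. Then there are at most $3|V|$ entries and exits in total.

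*Transfer edges.* Suppose $Z$ stayed fixed during a round, containing a fraction $z_i$ of each $V_i$. The number of symbols sent from $V\setminus Z$ to $Z$ would be

$$\sum_{i,j}(1-z_i)z_j|V_i||V_j|\,m_{ij}\ \ge\ \frac{n\alpha}L\Big(\sum_{i,j}\frac{U_iD_j}{\Gamma'}(1-z_i)z_j-\xi\Big).$$

Here rounding costs $O(n^2)=o(n\alpha/L)$. Now use

$$(1-z_i)z_j\ge z_j-\frac{z_j^2}2-\frac{z_i^2}2.$$

Since $\sum U_i=\sum D_j=\Gamma'$, the double sum in parentheses is at least

$$Q(z)=\sum_i\Big[D_i\Big(z_i-\frac{z_i^2}2\Big)-U_i\frac{z_i^2}2\Big].$$

In fact $Z$ may change during a round. However, a server takes part in only $O(\alpha/L)$ transfers per round. Freezing $Z$ at the start of each round therefore changes the total count by at most $3|V|\cdot O(\alpha/L)=o(n\alpha)$.

Let $z$ be the vector of fractions at the start of a round for which $Q$ is smallest. The transfer edges of the $L$ rounds contribute at least

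$$n\alpha\big(Q(z)-\xi\big). \tag{13}$$

If $\Gamma'=0$, take $z=z^0$ and $Q=0$.

*Storage edges.* The fraction of $V_i$ in $Z$ moves from $z_i^0$ to $z_i$, and then to at least $y_i$. So the entries contribute at least

$$n\alpha\Big(\sum_i\bar x_i\big[(z_i-z_i^0)^++(y_i-z_i)^+\big]-\xi\Big). \tag{14}$$

*Total.* The function $\bar\varphi_i$ is nondecreasing and $\bar x_i$-Lipschitz, so $\bar\varphi_i(z_i^0)+\bar x_i(z_i-z_i^0)^+\ge\bar\varphi_i(z_i)$. The bounds (12)–(14) concern disjoint sets of edges. Adding them, the cut has capacity at least

$$n\alpha\Big(\sum_i\big[\psi_i(z_i)+\bar x_i(y_i-z_i)^+\big]-\xi\Big).$$

Each bracket is concave in $z_i$ on $[0,y_i]$ and on $[y_i,1]$. Its minimum is therefore attained at $0$, $y_i$ or $1$, and equals

$$\min\{\bar x_iy_i,\ \psi_i(y_i),\ \psi_i(1)\}=\varphi_i^k(y_i).$$

If a fault falls in $I_k$, ignore the transfer edges of that slot. The same argument applies with $\sigma$ replaced by $S(t_{k-1},t_k)$ and with $D_i=U_i=0$. ∎

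### Proof of Lemma 3

For $s\le t'\le t$, definition (2) gives

$$K(s,t,y)=K\big(s,t',yS(t',t)\big)+\int_{t'}^tg(v)\,h\big(yS(v,t)\big)\,dv.$$

Every term of the second infimum in (3) at time $t'$ also appears at time $t$. Hence

$$C(t,y)\le C\big(t',yS(t',t)\big)+\int_{t'}^tg(v)\,h\big(yS(v,t)\big)\,dv. \tag{15}$$

Let $\sigma_k=S(t_{k-1},t_k)$. Put $\Gamma_k=\sigma^2G_k$ if $I_k$ contains no fault, and $\Gamma_k=0$ otherwise. By Lemma 1,

$$\rho_k(y)=\min\{\sigma_kx(t_{k-1})y,\ \ \rho_{k-1}(\sigma_ky)+\Gamma_kh(y),\ \ \rho_{k-1}(\sigma_k)\}. \tag{16}$$

Define

$$e_k=\sup_y\big[C(t_k,y)-\rho_k(y)\big],\qquad d_k=\sup_y\Big[\int_{I_k}g(v)\,h\big(yS(v,t_k)\big)\,dv-\Gamma_kh(y)\Big].$$

Then $e_0=0$. The function $h$ is $1$-Lipschitz and at most $1/4$. So $0\le d_k\le2\mu\delta G_k$ in a slot without a fault, and $0\le d_k\le\bar g\delta$ in any slot.

We bound the three terms of (16).

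- The first is at least $K(t_{k-1},t_k,y)-\bar g\delta\ge C(t_k,y)-\bar g\delta$.
- By (15), the second is at least $C(t_k,y)-e_{k-1}-d_k$.
- The third equals the second at $y=1$. It satisfies the same bound, because $C(t_k,1)\ge C(t_k,y)$.

Thus $e_k\le\max\{\bar g\delta,\ e_{k-1}+d_k\}$. It follows that $e_k\le\bar g\delta+\sum_jd_j\le\bar g\delta(1+2\mu T+M)$. ∎

### Proof of Theorem 1, part ii

Let $g\le\bar g$. Choose $\delta$ with $\bar g\delta(2+2\mu T+M)\le\varepsilon/2$, and run Algorithm 1. This choice does not depend on the cascade, on $t$ or on $y$.

Suppose $C(t,y)\ge b+\varepsilon$. Let $t_k$ be the last grid time not after $t$, and put $y'=yS(t_k,t)$. By Lemma 3 and (15), $\rho_k(y')\ge b+\varepsilon/2$.

Each server alive at $t_k$ belongs to the $y$-sample at time $t$ independently with probability $y'$. Except with exponentially small probability, the sampled fraction of every cohort is therefore within any fixed tolerance of $y'$. A flow to these servers at time $t_k$ extends to time $t$ along their storage edges. By Lemma 2 and the Lipschitz property of the profiles, the maximum flow to the sample is at least $n\alpha(b+\varepsilon/4)\ge B$, except with exponentially small probability.

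The rest is the standard argument of [9], [10]. Condition on the flow graph and the sample. Split each edge into parallel edges of unit capacity, and note that idle vertices merely subdivide edges. By Menger's theorem there are $B$ edge-disjoint paths from the source to the sample. Routing one state symbol along each path is one possible choice of the coefficients. Hence some $B\times B$ minor of the map from the state to the sampled contents is a nonzero polynomial in the coefficients.

Both $B$ and the number of steps are $O(n^3)$, so this polynomial has degree $O(n^6)$. By the Schwartz–Zippel lemma, it vanishes at the random coefficients with probability $O(n^62^{-n})$. When it does not vanish, the state can be decoded. ∎

### Proof of Corollary 1

Take a cascade in the class, and suppose that $j$ faults occur by time $t$. Let $S_i$ be the product of the survival probabilities of the last $i$ of them, with $S_0=1$. Since faults are at least $T_0$ apart and $F\ge0$, expression (4) is at least

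$$x_0S_j+T_0\sum_{i=1}^{j-1}F(S_i).$$

The function $F$ is concave, so this expression is concave in each survival probability separately. Its minimum over $[q,1]^j$ is therefore attained when each of them is $q$ or $1$.

Suppose $l$ of them equal $q$. Then $S_j=q^l$, and each of $q,\dots,q^{l-1}$ occurs among $S_1,\dots,S_{j-1}$. Moreover,

$$x_0q^l\ge\zeta T_0\sum_{i\ge l}q^i\ge T_0\sum_{i\ge l}F(q^i).$$

So the expression is at least $T_0\sum_{i\ge1}F(q^i)=b^*$, and $C(T,1)\ge b^*$. Each cascade in the class has at most $1+T/T_0$ faults. Theorem 1(ii) gives the first claim.

For the periodic cascade, (4) at $t=jT_0$ equals $x_0q^j+T_0\sum_{i=1}^jF(q^i)$, which tends to $b^*$. Theorem 1(i) gives the second claim. ∎

### Proof of Theorem 2

The feasible set in (5) is nonempty and weak-* compact in $L^\infty\times L^\infty$. The objective is weak-* continuous, so the minimum is attained.

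*Lower bound.* Take a sequence of protocols allowed in Problem 1. Consider its expected activation and transfer measures on $[0,T]$, divided by $n$ and $n\alpha$ respectively. Along a subsequence they converge weakly. By the rate limits, the limit measures have densities $a\le\zeta$ and $g\le\lambda$.

These limits have no atoms, so the convergence is uniform over intervals. The subsequence therefore respects $(a,g)$ in mean, and its cost tends to $\int(c_1a+c_2g)$. The proof of Theorem 1(i) applies along subsequences. Since $P_n(T,\kappa)\to1$, it gives $C(T,\kappa)\ge b$. Thus $(a,g)$ is feasible in (5).

*Upper bound.* Mix a minimizer of (5) with the budget $(\zeta,\lambda)$, giving the latter weight $\eta>0$. The quantity $C(T,\kappa)$ is an infimum of affine functions of the budget, and hence is concave. By strict feasibility the mixture has $C(T,\kappa)>b$. Apply Theorem 1(ii) to the mixture and let $\eta\to0$. ∎

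### Proof of Theorem 3

By (7), $K(s,t,1)\ge x_0S(0,T)\ge b$ for every budget. Writing $y=y(t)$, the remaining constraints are

$$\int_0^sa\,y\,dt+\int_s^Tg\,h(y)\,dt\ge\Delta,\qquad0\le s\le T. \tag{17}$$

Since $\mu>0$, the function $y(t)$ is strictly increasing, with values in $(0,1)$.

*Normalization.* Let $(a,g)$ be a minimizer. The cases $s=T$ and $s=0$ of (17) show that $\int_0^Tay$ and $\int_0^Tgh(y)$ are both at least $\Delta$.

If the first exceeded $\Delta$, we could set $a=0$ after the time at which $\int_0^say$ reaches $\Delta$. This would preserve (17) and lower the cost. If the second exceeded $\Delta$, we could likewise remove the earliest traffic. So both equal $\Delta$. The slack in (17) is then

$$W(s)=\int_0^sy\,\big(a-(1-y)g\big)\,dt\ge0,\qquad W(0)=W(T)=0.$$

*Multipliers.* We use the Lagrange multiplier theorem [12, Sec. 8.3] in the following form. Suppose a linear functional is minimized over a convex set, subject to an affine map into the continuous functions on $[0,T]$ being nonnegative. Suppose also that some point of the set is mapped to a strictly positive function. Then there is a finite positive measure $\nu$ such that every minimizer minimizes the Lagrangian over the convex set, and its slack integrates to zero against $\nu$.

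Strict feasibility provides the required point. Put $\gamma=\nu([0,T])$ and

$$\pi(t)=\nu((t,T]),\qquad\theta_1(t)=\frac{c_1}{y(t)},\qquad\theta_2(t)=\gamma-\frac{c_2}{h(y(t))}.$$

Up to a constant, the Lagrangian is

$$\int_0^T\big[a\,y\,(\theta_1-\pi)+g\,h(y)\,(\pi-\theta_2)\big]\,dt.$$

Hence, almost everywhere,

$$a=\begin{cases}\zeta&\pi>\theta_1,\\0&\pi<\theta_1,\end{cases}\qquad g=\begin{cases}\lambda&\pi<\theta_2,\\0&\pi>\theta_2.\end{cases} \tag{18}$$

We will use the following facts.

- The function $\pi$ is nonincreasing, and is constant on each component of $\{W>0\}$.
- The function $\theta_1$ is strictly decreasing.
- The function $\theta_2$ takes each value at most twice, and its superlevel sets are intervals.
- The set $A=\{\theta_1<\theta_2\}=\{p(y(t))<\gamma\}$ is an interval, and $\theta_1=\theta_2$ at no more than two points.

*The set $\{W=0\}$.* Almost everywhere on this set $W'=0$, so $a=(1-y)g$. In $A$, either $\pi>\theta_1$ or $\pi<\theta_2$. By (18) one control is at its limit, and therefore $a=\hat a$. Where $\theta_1>\theta_2$, one control vanishes by (18), and so both do.

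*The set $\{W>0\}$.* Let $(s_1,s_3)$ be a component, and let $\pi_0$ be the value of $\pi$ on it.

Suppose $\theta_1(t')\ge\pi_0$ at some point $t'$ of the component. Then $a=0$ on $(s_1,t')$, which gives $W(t')\le0$, a contradiction. So $\theta_1<\pi_0$ and $a=\zeta$ throughout the component.

Within the component, $g=\lambda$ on the interval $\{\theta_2>\pi_0\}$, and $g=0$ almost everywhere else. Since $W$ returns to zero, this interval is nonempty and extends to $s_3$. Call its left end $s_2$. For the same reason, $\zeta<\lambda(1-y)$ at points arbitrarily close to $s_3$ from the left. By monotonicity this inequality holds at all earlier times.

If $s_2=s_1$, then $W$ would decrease just after $s_1$, which is impossible. So $s_2>s_1$. The interval $\{\theta_2>\pi_0\}$ of $[0,T]$ therefore starts at $s_2$, and $\theta_2<\pi_0\le\pi$ almost everywhere on $[0,s_1]$. Hence $g=0$ there. Since $W(s_1)=0$, also $a=0$ there.

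Thus nothing happens before a component, and there can be at most one. If there is one, then $(s_2,s_3)\subseteq A$, and we take $s_4=\sup A$. If there is none, then $A$ is nonempty because $\Delta>0$, and we take $s_1=s_2=s_3=\inf A$ and $s_4=\sup A$. This proves the threshold form.

If $\kappa\le y^\circ$, then $p(y(t))$ is decreasing, so $\sup A=T$.

*The cost.* The function $1/y$ is decreasing, and $W\ge0$ vanishes at both ends. Integration by parts gives

$$\int_0^T\big(a-(1-y)g\big)\,dt=\int_0^T\frac{W'}y\,dt=-\int_0^TW\,d(1/y)\ge0.$$

Therefore

$$J^*\ge\int_0^Tg\,h(y)\,p(y)\,dt\ge\Delta\inf_{0\le t<T}p(y(t)).$$

Conversely, fix $t<T$ and a short interval $[t,t+\eta]$. On it, take $g\,h(y)=\Delta/\eta$ and $a=(1-y)g$, and set both controls to zero elsewhere. This control satisfies (17), and it obeys the rate limits when $\zeta$ and $\lambda$ are large. Since $y$ is right-continuous, its cost tends to $\Delta\,p(y(t))$ as $\eta\to0$. ∎
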